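# The Exact Price of Skipping Re-planning in Tree-Search Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider on-line planning with a generative model over a horizon $H$, where each of $K$ actions is replaced by another one with a misstep probability $q$. We ask how many simulator calls a near-optimal agent needs if it may re-plan only $m$ times. Let $h$ be the entropy of the misstep noise and $C=\ln K-h$ the Shannon capacity of the actuator. Firstly, we give a closed loop planner that uses $e^{CH+o(H)}$ calls in any state space. This exponent is optimal, and open loop planning does not lower it. Secondly, when missteps are the only source of randomness, we show that the worst-case cost with $m$ re-plannings is $e^{\alpha_mH+o(H)}$, where
$$\alpha_m=\frac{C}{1-(1-C/h)_+^{\,m+1}} .$$
The lower bound holds for every re-planning criterion and every way of re-using sub-trees. Finally, we obtain a sharp threshold: a single tree achieves the same exponent as systematic re-planning if and only if $h\le C$. For two actions, this means that $q$ is at most about $0.110$.

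## 1 Introduction

A tree-search agent usually builds a tree, applies the action recommended at its root and starts again. Lecarpentier et al. [2018] proposed to keep executing the stored sub-trees, and to re-plan only when a decision criterion asks for it. Their algorithm, OLTA, rests on two beliefs. The first is that searching over action sequences is more sample-efficient than searching over policies. The second is that little is lost by skipping re-planning when the environment is only mildly stochastic. They test the latter by varying a misstep probability $q$. Their theory concerns open loop optimality within a sub-tree, and they leave problem-independent criteria as an open question.

Later work gives sufficient conditions for skipping a re-planning [Kong and Indelman, 2026] and studies how the need for re-planning grows with the noise in robotic control [Mohamed et al., 2020]. We know of no result that determines the computation required for a given number of re-plannings.

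Even the cost of one decision under missteps appears to be unknown. Read at horizon $H$, the worst-case guarantees of sparse sampling [Kearns et al., 2002], OLOP [Bubeck and Munos, 2010], TrailBlazer [Grill et al., 2016] and multilevel fixed-point schemes [Beck et al., 2023] do not go below $K^H$. Drucker [2020] gains an exponential factor over brute force in alternating games against nature, without identifying the optimal exponent. A recent preprint [arXiv:2612.32437] studies how noise affects the dependence on the accuracy in discounted problems. The capacity of an actuator is known as empowerment [Klyubin et al., 2005], where it serves as an objective. Here it turns out to measure the cost of planning.

We make three contributions.

1. We introduce a planner whose cost per decision is $e^{Cd+o(H)}$ when $d$ steps remain, together with a problem-independent re-planning rule (Section 3).
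2. We prove that the resulting agent competes with the optimal *closed loop* policy, and that its exponent $\alpha_m$ is optimal for every $m$ (Section 4). At this exponent the loss is smaller than any power of $1/H$. Below it, every agent loses almost the whole reward on some instance.
3. We locate the noise level at which re-planning starts to save computation (Section 5).

## 2 Background

### 2.1 Markov Decision Process with Missteps

The action set is $A=\mathbb Z_K$ with $K\ge2$, and $0<q<1-1/K$. When the agent commands $a$, the executed action is $y=a+Z$. The variables $Z$ are independent across steps. They equal $0$ with probability $1-q$ and each other value with probability $p=q/(K-1)$. We set
$$h=-(1-q)\ln(1-q)-q\ln p,\qquad C=\ln K-h>0 .$$
The parameters $K$ and $q$ are fixed and known. All asymptotic notation refers to $H\to\infty$ and is uniform over environments. We assume throughout that $H$ is large enough.

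The executed action drives a **plant**, that is, an unknown kernel $P(\cdot\mid s,y)$ on an arbitrary state space. The plant is **deterministic** if this kernel is. This is the case in the discrete benchmarks of Lecarpentier et al.

An episode has $H$ steps and its total reward lies in $[0,1]$. After adding the time and the accumulated reward to the state, we may assume that a single reward $f(s)\in[0,1]$ is paid in the terminal state. The **height** of a state is the number of remaining steps. A **call** takes a previously seen state $s$ and an action $y$. It returns $s'\sim P(\cdot\mid s,y)$, along with $f(s')$ if $s'$ is terminal. The planner thus simulates the missteps itself.

The achievable laws of the executed action form the set $\Pi$ of probability vectors with all entries at least $p$. To obtain $\pi\in\Pi$, one commands $a$ with probability $(\pi(a)-p)/(1-Kp)$. Write $\mathrm{KL}(\pi)=\sum_y\pi(y)\ln(K\pi(y))$. The optimal value satisfies
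$$V(s)=\max_{\pi\in\Pi}\langle\pi,v\rangle,\qquad v(y)=\mathbb E[V(s')\mid s,y].$$
The maximum is attained at a vertex $\pi^*$ of $\Pi$, and $\mathrm{KL}(\pi^*)=C$.

Let $g=H^{2/3}$ and $c_q=\ln((1-q)/p)>0$. A noise sequence of length $j$ with $i$ missteps has probability $e^{-hj-c_q(i-qj)}$. We will use three consequences.

- **(T1)** At most $e^{hj+c_qg}$ sequences have $i\le qj+g$.
- **(T2)** Each sequence with $i\ge qj-g$ has probability at most $e^{-hj+c_qg}$.
- **(T3)** For $j\le H$, each of the events $i>qj+g$ and $i<qj-g$ has probability at most $e^{-2H^{1/3}}$, by Hoeffding's inequality.

### 2.2 Re-planning

An agent observes the states and the executed actions. It may randomize and has unlimited memory. Time $t$ is the moment at which $t$ actions have been executed. A **re-planning** is a time $t\ge1$ at which the agent calls the simulator, and these times may be chosen adaptively. OLTA, with any tree builder and any decision criterion, is an agent in this sense.

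Bounds on the numbers of calls and re-plannings refer to the whole episode and must hold on every run. The **loss** is $V(s_0)$ minus the expected reward.

### 2.3 Soft-Greedy Laws

For $X\in\mathbb R^A$ and $\tau>0$, a probability vector $\pi$ is **$\tau$-greedy for $X$** if $\pi(y)=\max\{p,e^{(X(y)-c)/\tau}\}$ for some constant $c$. Equivalently, $\pi\in\Pi$ and $X-\tau\ln\pi\le c$, with equality wherever $\pi(y)>p$. Such a $\pi$ maximizes $\langle\cdot,X-\tau\ln\pi\rangle$ over $\Pi$. Rearranging gives, for all $\mu\in\Pi$,
$$\langle\mu,X\rangle-\tau\mathrm{KL}(\mu)\le\langle\pi,X\rangle-\tau\mathrm{KL}(\pi)-\tau\langle\mu,\ln(\mu/\pi)\rangle. \tag{1}$$

## 3 CRTA (Capacity-Rate Tree-search Algorithm)

### 3.1 Description

Under an optimal policy, a typical sequence of executed actions is $e^{CH}$ times more likely than under uniform sampling. The planner closes this gap in nested passes. Each pass multiplies the cost by about $H$ and can multiply the weight of a good branch by about $H$. We show that about $CH/\ln H$ passes suffice.

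The difficulty is to spend only about $H$ samples per pass, although values are needed to accuracy about $1/H$. Plain averaging would take $H^2$ samples and double the exponent. We therefore sample the *improvement* between two passes and keep it non-negative, so that its variance is bounded in terms of its mean.

Several ingredients have precedents. Re-weighting by a linear function of the gain goes back to Cover [1984] and Dayan and Hinton [1997]. Berman et al. [2014] apply such re-weighting recursively on protocol trees. Sampling differences of successive iterates is the multilevel idea used by Beck et al. [2023]. Grill et al. [2019] use coarse estimates to choose a soft policy and then follow it with a single fine sample.

**Parameters.** Let
$$\eta=(\ln H)^{-2},\quad \delta=(\ln H)^{-1/2},\quad F=\frac{H}{\ln^3H},\quad \Lambda=\ln(\eta F),\quad \lambda=\frac\Lambda F,\quad Q=\Big\lceil\frac F{\eta^3}\Big\rceil,$$
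and let $b$ be the least odd integer above $\ln^4H$. A **scale** $t>0$ defines temperatures $\tau_n(t)=te^{-\lambda(n-1)}$. For each height $d$, put
$$t_d=\frac{e^{(C+2\delta)d/F}}F,\qquad E_{d,n}=F\tau_n(t_d),\qquad N_d=1+\Big\lceil\frac{(C+2\delta)d+F\ln^2H}{\Lambda}\Big\rceil,$$
and let $N=N_H$. The number $E_{d,n}$ is the target error at height $d$ and pass $n$. Note that $E_{d,N_d}\le e^{-\ln^2H}$.

Let $\psi(x)=\ln(1+x/2)$ for $x\ge-1$, and $\psi(x)=x+1-\ln2$ for $x<-1$. Scores are updated coordinate-wise by
$$\Phi_\tau(x,l)=x+\tau\,\psi\big((l-x)/\tau\big).$$

**Algorithm 1: Local$(s,n)$**, for a state $s$ of height $d\ge1$.

Use the temperatures $\tau_k=\tau_k(e^{\delta/F}t_{d-1})$. Start with $X_1=0$, $\pi_1$ uniform, $c_1=\tau_1\ln K$ and $\rho_0=\rho_1=0$. For $k=1,\dots,n-1$, do the following.

1. *Estimate.* For each $y$ and each $j\le k$, let $\hat\Delta_j(y)$ be the median of $b$ averages. Each average uses $Q^{k-j+1}$ fresh samples of Inc$(s',j)$, with a new $s'\sim P(\cdot\mid s,y)$ for every sample. Put $\hat\ell=\sum_{j\le k}\hat\Delta_j$ and $w=2\eta(\hat\Delta_k+\tau_k)$.

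2. *Re-weight.* For $\theta\in\mathbb R$, let $S^\theta(y)$ be the point nearest to $\theta$ in the interval with centre $\hat\ell(y)-X_k(y)$ and radius $w(y)$. Let
$$\pi^\theta(y)=\max\Big\{p,\ \exp\Big(\frac{X_k(y)-c_k}{\tau_k}+\psi\Big(\frac{S^\theta(y)}{\tau_k}\Big)-\psi\Big(\frac\theta{\tau_k}\Big)\Big)\Big\}.$$
Choose $\theta$ such that $\sum_y\pi^\theta(y)=1$. Set $\pi_{k+1}=\pi^\theta$, $M_k=X_k+S^\theta$ and $c_{k+1}=c_k+\tau_k\psi(\theta/\tau_k)$.

3. *Update and cool.* Set $X'_k=\Phi_{\tau_k}(X_k,M_k)$ and $X_{k+1}=X'_k-(\tau_k-\tau_{k+1})\ln\pi_{k+1}$.

4. *Record the gain.* Set
$$\rho_{k+1}=\max\Big\{\rho_k,\ \sum_{j\le k}\langle\pi_{k+1}-\pi_j,\hat\Delta_j\rangle-\tau_{k+1}\mathrm{KL}(\pi_{k+1})-\sum_yw(y)\Big\}.$$

Return $\pi_n$ and $r_n=\min\{\rho_n-\rho_{n-1},\,2E_{d,n}\}$.

**Algorithm 2: Inc$(s,n)$.** If $s$ is terminal, return $f(s)$ for $n=1$ and $0$ for $n>1$. Otherwise, obtain $(\pi_n,r_n)$ from Local$(s,n)$, draw $y\sim\pi_n$ and $s'\sim P(\cdot\mid s,y)$, and return $r_n+{}$Inc$(s',n)$.

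**Algorithm 3: Act$(s)$.** At height $d$, run Local$(s,N_d)$ and draw a command whose executed action has law $\pi_{N_d}$.

All invocations use independent randomness, and Inc is always non-negative.

Step 2 is well defined. The sum is continuous in $\theta$. At the smallest endpoint of the intervals we have $\pi^\theta\ge\pi_k$, and at the largest we have $\pi^\theta\le\pi_k$. We take the least solution in this range. By construction, $\pi_{k+1}$ is $\tau_k$-greedy for $X_k'$ with constant $c_{k+1}$. Cooling leaves $X-\tau\ln\pi_{k+1}$ unchanged, so $\pi_{k+1}$ is also $\tau_{k+1}$-greedy for $X_{k+1}$ with the same constant.

### 3.2 Decision Criterion

Let $\beta=\max\{0,1-C/h\}$, $\alpha_m=C/(1-\beta^{m+1})$ and $\alpha_\infty=C$. With unrestricted re-planning ($m=\infty$), CRTA runs Act at every step. For finite $m$ and a deterministic plant, it plans at fixed times.

- If $h\le C$, it plans at time $0$ only.
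- If $h>C$, it plans at the times $\lfloor x_iH\rfloor$ for $i=0,\dots,m$, where $x_i=(\alpha_m/C-1)(\beta^{-i}-1)$. Note that $x_0=0$ and $x_{m+1}=1$.

At each planning time, CRTA builds a tree from the current state down to the next planning time, or to the horizon. Each node above the last level stores a command drawn by Act, and its children correspond to the executed actions. A node at relative depth $j$ is kept only if its parent is kept and its path has at most $qj+g$ missteps.

During execution, the agent applies the stored command and moves to the sub-tree of the action that was actually executed. If that sub-tree is missing, it acts arbitrarily. This branching on executed actions is where the stored tree differs from that of OLTA.

## 4 Theoretical Analysis

We first define an invariant and collect its properties in Lemma 1. Lemmas 2 to 5 propagate it up the tree, which bounds the cost and loss of one decision in Theorem 1. Lemma 6 then limits how long any agent can go without re-planning. The two bounds meet in Theorem 2.

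The function $\psi$ is concave, increasing and 1-Lipschitz. It satisfies $\psi(0)=0$ and $\psi(x)\le\min\{x/2,\,x+1\}$. Hence $\Phi_\tau(x,l)$ is jointly concave and positively homogeneous in $(x,l,\tau)$, and non-decreasing in each of these variables. Moreover,
$$\Phi_\tau(x,l)\le\min\{(x+l)/2,\ l+\tau\}. \tag{2}$$

We say that a real sequence $(L_n)_{1\le n\le N}$ **tracks $V$ at scale $t$** if, with $\tau_n=\tau_n(t)$, there is a *witness* $(B_n)_{1\le n\le N+1}$ such that
$$B_1\le0,\qquad B_{n+1}\le\Phi_{\tau_n}(B_n,L_n),\qquad B_n\ge V-F\tau_n .$$
Put $x_*=2e^{\Lambda+1}=2e\eta F\le F/2$.

**Lemma 1. Rules for tracking.** *Write $\tau_n=\tau_n(t)$. In (a) to (c), suppose that $L$ tracks $V$ at scale $t$.*

*(a) We have $L_n\ge V-(F+1)\tau_n$. Every $L'\ge L$ tracks $V$ at every scale $t'\ge t$.*

*(b) The delayed sequence $(0,L_1,\dots,L_{N-1})$ tracks $V$ at scale $e^\lambda t$.*

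*(c) For $u\ge0$, the sequence $L_n-u\tau_n$ tracks $V$ at scale $(1+2u/F)t$.*

*(d) If $(L,V,t)$ is random and integrable, and $L$ almost surely tracks $V$ at scale $t$, then $\mathbb EL$ tracks $\mathbb EV$ at scale $\mathbb Et$.*

*(e) If $V\le Ft$, the constant sequence $V$ tracks $V$ at scale $t$.*

*(f) Let $V\le Ft$ and $\kappa\in[0,1]$. Suppose that $B_1\le0$, $B_n\ge V-(F+C)\tau_n$ and $B_{n+1}\le\Phi_{\tau_n}(B_n,I_n)+\kappa\tau_n$. Then $I_n+\kappa(x_*+C+2)\tau_n$ tracks $V$ at scale $(1+C/F)t$.*

*Proof.* Part (a) follows from (2) and monotonicity. For (b), use the witness $(0,B_1,\dots,B_N)$.

The largest candidate witness is given by $B_1=0$ and $B_{n+1}=\Phi_{\tau_n}(B_n,L_n)$. By induction, its terms are concave and positively homogeneous in $(L,t)$. Jensen's inequality gives (d). It also follows that the sum of two tracking triples $(L,V,t)$ is a tracking triple.

For $V\le Ft$, consider the reference pair
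$$B^\circ_n=V-F\tau_n,\qquad L^\circ_n=V-(F-x_*)\tau_n .$$
We have $B_1^\circ\le0$, $F(\tau_n-\tau_{n+1})\le\Lambda\tau_n$ and $\psi(x_*)\ge\Lambda+1$. Therefore
$$B^\circ_{n+1}\le\Phi_{\tau_n}(B^\circ_n,L^\circ_n)-\tau_n. \tag{3}$$
So $L^\circ$ tracks $V$, and (e) follows. For (c) with $u>0$, add to $L$ the reference sequence with value $0$ and scale $2ut/F$. Its terms are at most $-u\tau_n$.

For (f), inequality (2) gives $I_n\ge V-(F+C+2)\tau_n$. Hence
$$(1-\kappa)I_n+\kappa L_n^\circ\le I_n+\kappa(x_*+C+2)\tau_n .$$
By concavity and (3), the sequence $(1-\kappa)B+\kappa B^\circ$ satisfies the witness recursion for the left-hand side. It starts at or below $0$ and stays at or above $V-(F+C)\tau_n$. Since $\Phi$ is non-decreasing in $\tau$, it is a witness at scale $(1+C/F)t$. ∎

Define $D_n(s)=\mathbb E\,\mathrm{Inc}(s,n)$ and $L_n(s)=\sum_{j\le n}D_j(s)$. Put $\omega=e^{-(\ln H)^4/10}$. All the temperatures used by the algorithm lie between $e^{-O(\ln^3H)}$ and $e^{O(\ln^3H)}$, so $H\omega$ is negligible in comparison with them. We prove the following by induction on $d$.

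**Property $\mathcal P_d$.** For every state $s$ of height $d$ and every $n\le N$:

1. $L_n(s)\le V(s)+d\omega$;
2. $L(s)$ tracks $V(s)$ at scale $t_d$;
3. $\mathbb E\,\mathrm{Inc}(s,n)^2\le6E_{d,n}D_n(s)$.

Property $\mathcal P_0$ follows from Lemma 1(e) and $Ft_0=1$. Any sequence with $L_0=0$ that satisfies items 1 and 2 also satisfies
$$L_n-L_{n-1}\le2E_{d,n}. \tag{4}$$
For $n\ge2$ this follows from Lemma 1(a), and for $n=1$ from $E_{d,1}\ge1$.

In Lemmas 2 to 5 we assume $\mathcal P_{d-1}$ and fix a state $s$ of height $d$. We write $t=e^{\delta/F}t_{d-1}$, $\tau_k=\tau_k(t)$, and
$$\Delta_j(y)=\mathbb E[D_j(s')\mid s,y]\ge0,\qquad \ell_k=\sum_{j\le k}\Delta_j .$$
The body of the loop in Local$(s,n)$ does not depend on $n$. We may therefore analyse a single run with $k=1,\dots,N$.

**Lemma 2. Accuracy of the estimates.** *There is an event $\mathcal G$ of probability at least $1-KN^2e^{-b/8}$ on which, at every pass $k$ and in every coordinate,*
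$$\sum_{j\le k}|\hat\Delta_j-\Delta_j|\le\eta(\Delta_k+\tau_k)\le w\le3\eta(\Delta_k+\tau_k),\qquad |M_k-\ell_k|\le4\eta(\Delta_k+\tau_k). \tag{5}$$
*On this event, $M_k-X_k\ge-\tau_k$.*

*Proof.* A sample used for $\Delta_j(y)$ has variance at most $6F\tau_j\Delta_j(y)$. Apply Chebyshev's inequality to each average and Hoeffding's inequality to the median. With probability at least $1-e^{-b/8}$,
$$|\hat\Delta_j(y)-\Delta_j(y)|\le5\sqrt{F\tau_j\Delta_j(y)/Q^{k-j+1}} .$$
Let $\mathcal G$ be the event that all these bounds hold.

The term $j=k$ is at most $\frac52\eta^{3/2}(\Delta_k+\tau_k)$. For $j<k$, we have $\Delta_j\le2F\tau_j$ by (4), so these terms sum to at most
$$8F\tau_k\sum_{i\ge2}(e^\lambda/\sqrt Q)^i=O(\eta^3\tau_k).$$
This proves the first inequality in (5). The bounds on $w$ follow from it, and the last bound follows from $|M_k-\hat\ell|\le w$.

We next show that $X_k\le\ell_{k-1}+\tau_k/2$. This holds for $k=1$. If it holds for $k$, then (2) and (5) give
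$$X_k'\le\frac{X_k+M_k}2\le\ell_k+(1/4+2\eta)\tau_k .$$
Cooling adds at most $\lambda\tau_k\ln(1/p)=o(\tau_k)$, so the bound holds for $k+1$. Finally, (5) gives $M_k\ge\ell_{k-1}-4\eta\tau_k$, and the last claim follows. ∎

We now study the value accumulated at the node,
$$U_k=\rho_k+\sum_{j\le k}\langle\pi_j,\Delta_j\rangle,\qquad U_0=U_{-1}=0 .$$

**Lemma 3. Re-weighting never destroys value.** *Let $J_k=\langle\pi_k,\ell_k\rangle-\tau_k\mathrm{KL}(\pi_k)$. On $\mathcal G$, we have $U_1=J_1$ and, for $k\ge2$,*
$$J_k-4\eta\sum_y\big(\Delta_{k-1}(y)+\tau_{k-1}\big)\le U_k\le J_k .$$

*Proof.* Consider pass $k$. Write $S=M_k-X_k$, and let $\chi(x)=x-\tau_k\psi(x/\tau_k)$, which is non-decreasing.

If $\pi_{k+1}(y)>\pi_k(y)$, then $S(y)>\theta$. So $S(y)$ is the left endpoint of its interval, and $M_k(y)\le\ell_k(y)$ by (5). Consequently,
$$\ell_k(y)-X_k'(y)\ge\chi(S(y))\ge\chi(\theta).$$
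If $\pi_{k+1}(y)<\pi_k(y)$, all these inequalities are reversed. The entries of $\pi_{k+1}-\pi_k$ sum to zero, so $\langle\pi_{k+1}-\pi_k,\ell_k-X_k'\rangle\ge0$. Since $\pi_{k+1}$ is $\tau_k$-greedy for $X'_k$, inequality (1) now gives
$$\langle\pi_{k+1}-\pi_k,\ell_k\rangle\ge\tau_k\big(\mathrm{KL}(\pi_{k+1})-\mathrm{KL}(\pi_k)\big)\ge\tau_{k+1}\mathrm{KL}(\pi_{k+1})-\tau_k\mathrm{KL}(\pi_k).$$
This says that the sequence
$$R_k=\sum_{j<k}\langle\pi_k-\pi_j,\Delta_j\rangle-\tau_k\mathrm{KL}(\pi_k)$$
is non-decreasing. Also, $R_1=\rho_1=0$.

By (5), the second argument of the maximum in step 4 lies between $R_{k+1}-4\eta\sum_y(\Delta_k(y)+\tau_k)$ and $R_{k+1}$. Since $R$ is non-decreasing, induction shows that $\rho_{k+1}$ lies in the same range. We conclude with the identity $U_k-J_k=\rho_k-R_k$. ∎

**Lemma 4. One level costs one capacity.** *There is a deterministic scale*
$$t'=t\,\Big(1+\frac CF\Big)\Big(1+O\Big(\frac1{F\ln H}\Big)\Big)$$
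*such that, on $\mathcal G$, the sequence $U$ tracks $V(s)$ at scale $t'$.*

*Proof.* We pass from the children to the scores, then to the node, and finally to $U$.

*The scores.* By $\mathcal P_{d-1}$ and Lemma 1(d), $\ell(y)$ tracks $v(y)$ at scale $t_{d-1}$. By (5),
$$M_k\ge(1-4\eta)\ell_k+4\eta\ell_{k-1}-4\eta\tau_k .$$
Lemma 1(a)–(d) shows that $M(y)$ tracks $v(y)$ at scale $t_{d-1}(1+O(\eta\lambda+\eta/F))$. This is at most $t$, because $\eta\Lambda=O(1/\ln H)=o(\delta)$. We have $X_1=0$ and $X_{k+1}\ge\Phi_{\tau_k}(X_k,M_k)$, so $X(y)$ dominates every witness at scale $t$. Thus
$$X_k\ge v-F\tau_k\qquad(k\le N+1). \tag{6}$$

*The node.* Put
$$B_k=\langle\pi_k,X_k\rangle-\tau_k\mathrm{KL}(\pi_k),\qquad I_k=\langle\pi_k,M_k\rangle-\tau_k\mathrm{KL}(\pi_k).$$
Then $B_1=0$. Inequality (1) with $\mu=\pi^*$, together with (6), gives $B_k\ge V(s)-(F+C)\tau_k$.

By Lemma 2, $X_k'=X_k+\tau_k\ln G$, where $G=1+(M_k-X_k)/(2\tau_k)\ge1/2$. Apply (1) with $\mu=\pi_{k+1}$, and then Jensen's inequality:
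$$\begin{aligned}
\langle\pi_{k+1},X_k'\rangle-\tau_k\mathrm{KL}(\pi_{k+1})
&\le B_k+\tau_k\big\langle\pi_{k+1},\ln(G\pi_k/\pi_{k+1})\big\rangle\\
&\le B_k+\tau_k\ln\langle\pi_k,G\rangle=\Phi_{\tau_k}(B_k,I_k).
\end{aligned}$$
By step 3, the left-hand side equals $B_{k+1}-(\tau_k-\tau_{k+1})\ln K$. So Lemma 1(f) applies with $\kappa=\lambda\ln K$, and $\kappa(x_*+C+2)=O(1/\ln H)$. Using Lemma 1(c) as well, we find that
$$I'_k=I_k-4\eta(1+2K)\tau_k$$
tracks $V(s)$ at a scale of the announced form.

*The accumulated value.* By (5), $I_k\le J_k+4\eta(\langle\pi_k,\Delta_k\rangle+\tau_k)$. For every $j$,
$$p\sum_y\Delta_j(y)\le\langle\pi_j,\Delta_j\rangle\le U_j-U_{j-1}.$$
Lemma 3 and $\tau_{k-1}\le2\tau_k$ then give $I'_k\le U_k+(4\eta/p)(U_k-U_{k-2})$. With $u=4\eta/(p+4\eta)$, this reads $U_k\ge(1-u)I_k'+uU_{k-2}$. Iterating, with $I'_j=0$ for $j\le0$, we obtain
$$U_k\ge\sum_{i\ge0}(1-u)u^iI'_{k-2i}.$$
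The right-hand side is a mixture of delayed copies of $I'$. By Lemma 1(b) and (d), it multiplies the scale by $\sum_i(1-u)u^ie^{2\lambda i}=1+O(\eta\lambda)$. This factor has the required size. ∎

**Lemma 5. Induction step.** *Property $\mathcal P_d$ holds, and $L_n(s)\le\mathbb E\langle\pi_n,\ell_n\rangle+\omega$.*

*Proof.* On $\mathcal G$, Lemma 3 gives $U_n\le\langle\pi_n,\ell_n\rangle\le V(s)+(d-1)\omega$. By Lemma 4, $U$ tracks $V(s)$ at scale $t'\le t_d$. So (4) applies to $U$, and $\rho_n-\rho_{n-1}\le2E_{d,n}$. The truncation in the definition of $r_n$ is therefore inactive on $\mathcal G$.

By the definition of Inc,
$$L_n(s)=\mathbb E\sum_{j\le n}\big(r_j+\langle\pi_j,\Delta_j\rangle\big).$$
The sum equals $U_n$ on $\mathcal G$, and it always lies in $[0,4NE_{H,1}]$. Since $4NE_{H,1}\,\mathbb P(\mathcal G^c)\le\omega$, we get
$$\mathbb E[U_n\mid\mathcal G]-\omega\le L_n(s)\le\mathbb E\langle\pi_n,\ell_n\rangle+\omega .$$
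The right inequality proves item 1 and the last claim.

For item 2, use the left inequality, the bound $\omega\le\eta\tau_n$, and Lemma 1(c) and (d). The resulting scale is at most
$$t_{d-1}\exp\Big(\frac{C+\delta+O(1/\ln H)}F\Big)\le t_d .$$

For item 3, we have $r_n\le2E_{d,n}$ and $D_n(s')\le2E_{d,n}$. Hence
$$\mathbb E\,\mathrm{Inc}(s,n)^2\le\mathbb E\big[r_n^2+2r_nD_n(s')+6E_{d-1,n}D_n(s')\big]\le6E_{d,n}\,\mathbb E[r_n+D_n(s')],$$
and the last expectation is $D_n(s)$. ∎

**Theorem 1. Closed loop planning at the capacity rate.** *For every plant, Act makes at most $e^{Cd+o(H)}$ calls at a state of height $d$, uniformly in $d\le H$. The policy that runs Act at every step has loss at most $3He^{-\ln^2H}$.*

*Proof.* Let $s'$ be the state reached after Act$(s)$, and let $n=N_d$. By $\mathcal P_{d-1}$, Lemma 5 and Lemma 1(a),
$$\mathbb EV(s')\ge\mathbb E\langle\pi_n,\ell_n\rangle-(d-1)\omega\ge L_n(s)-d\omega\ge V(s)-3e^{-\ln^2H}.$$
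Summing along the episode bounds the loss.

Let $T(d,n)$ be the largest number of calls made by Inc$(s,n)$ at height $d$. We have $T(0,n)=0$. Since $\sum_{k=j}^{n-1}Q^{k-j+1}\le2Q^{n-j}$,
$$T(d,n)\le1+T(d-1,n)+2Kb\sum_{j<n}Q^{n-j}\big(1+T(d-1,j)\big).$$
With $z=\ln^5H$, induction on $d$ gives
$$1+T(d,n)\le(d+1)(zQ)^n\Big(1+\frac{2Kb}{z-1}\Big)^d .$$
The last factor is $e^{O(H/\ln H)}$. Moreover, $\ln(zQ)=(1+o(1))\Lambda$ and $N_d\Lambda=Cd+o(H)$. Act makes at most $T(d,N_d)$ calls, which proves the claim. ∎

We turn to lower bounds, for which we use a random deterministic plant. Its states are the words of executed actions, of length at most $H$. Every non-terminal word $u$ receives an independent uniform label $a^*(u)\in A$, which is hidden from the agent. Step $i$ of a path $y$ is an *error* if $y_i\ne a^*(y_1\cdots y_{i-1})$.

We set $f(y)=1$ if every interval of $j$ consecutive steps contains at most $qj+g$ errors, for all $j$. Otherwise $f(y)=0$. An episode *succeeds* if its reward is $1$. By (T3), commanding the labels succeeds with probability $1-o(1)$, so $V(s_0)=1-o(1)$ for every choice of labels.

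Only calls that reach a leaf are informative, so we may allow the agent to query any leaf at unit cost. Along a path chosen independently of the labels, the differences between actions and labels are independent and uniform. By (T1), a given interval of $j$ steps then has at most $qj+g$ errors with probability at most
$$\gamma_j=e^{-Cj+c_qg}. \tag{7}$$

**Lemma 6. Upper bound on the lifetime of a tree.** *Consider an agent with at most $n$ calls, and integers $0\le t\le j<j'\le H$. The probability that it succeeds and makes no call strictly between times $t$ and $j'$ is at most*
$$4n\gamma_{H-j}\,e^{-h(j-t)+c_qg}+2\gamma_{j'-j}+e^{-2H^{1/3}} .$$

*Proof.* Modify the agent so that it acts arbitrarily, without calls, from the first moment after time $t$ at which it would make a call. On the event in the statement, the first $j'$ executed actions are unchanged. It is therefore enough to bound the probability of the event $\mathcal E$ that the modified agent makes at most $q(j'-j)+g$ errors in steps $j+1,\dots,j'$.

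Fix a word $u$ of length $j$, and put $\gamma=\gamma_{H-j}$ and $k=1/(2\gamma)$. A query below $u$ is a *hit* if its last $H-j$ steps contain at most $q(H-j)+g$ errors. Every other query below $u$ has answer $0$.

The *$u$-blind run* uses the same internal randomness and actuator noise as the real run, but all its queries below $u$ are answered by $0$. It is independent of the labels in the sub-tree of $u$, including the label of $u$ itself. The two runs coincide until a hit is answered. Let $n_u$ and $n'_u$ be the numbers of queries below $u$ in the real and blind runs. Call $u$ *exposed* if $n_u'>k$ or if some blind query below $u$ is a hit.

*Few words are exposed.* Condition on the $u$-blind run. By (7), $u$ is exposed with probability at most $2\gamma\min\{n_u',k\}$. With probability at least $1/2$, none of the first $\lfloor k\rfloor$ blind queries below $u$ is a hit, and in that case $n_u\ge\min\{n'_u,k\}$. Hence $\mathbb P(u\text{ exposed})\le4\gamma\,\mathbb En_u$. The expected number of exposed words is thus at most $4\gamma n$.

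*The agent rarely reaches one.* The exposed set is determined by the labels, the internal randomness and $Z_1,\dots,Z_t$. Given these, the map from $(Z_{t+1},\dots,Z_j)$ to the state at time $j$ is injective. By (T2) and (T3), that state is exposed with probability at most
$$4\gamma n\,e^{-h(j-t)+c_qg}+e^{-2H^{1/3}} .$$

*Elsewhere the agent fails.* If $u$ is not exposed, the real and blind runs are identical. Applying (7) to the blind path gives
$$\mathbb P(\text{real run visits }u,\ u\text{ not exposed},\ \mathcal E)\le\gamma_{j'-j}\,\mathbb P(\text{blind run visits }u,\ n'_u\le k).$$
Given a blind run with $n'_u\le k$, there is no hit with probability at least $1/2$. So the last probability is at most $2\,\mathbb P(\text{real run visits }u)$. Summing over $u$ gives $2\gamma_{j'-j}$. ∎

**Theorem 2. Exact trade-off between re-planning and computation.** *Fix $m\in\{0,1,\dots\}\cup\{\infty\}$.*

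*(i) On every deterministic plant, CRTA re-plans at most $m$ times, makes at most $e^{\alpha_mH+o(H)}$ calls, and has loss at most $4He^{-\ln^2H}$. For $m=\infty$, this holds on every plant.*

*(ii) Let $\alpha<\alpha_m$. Every agent with at most $m$ re-plannings and at most $e^{\alpha H}$ calls has loss $1-o(1)$ on some deterministic plant.*

*Proof.* When $h>C$ and $\alpha>C$, define the increasing affine map
$$\varphi_\alpha(x)=x+\frac{\alpha-C(1-x)}{h-C}.$$
Its iterates are $\varphi_\alpha^i(0)=(\alpha/C-1)(\beta^{-i}-1)$. In particular, $\varphi^{m+1}_\alpha(0)$ equals $1$ for $\alpha=\alpha_m$ and is less than $1$ for $\alpha<\alpha_m$.

(i) The case $m=\infty$ is Theorem 1. For finite $m$, the command stored at each node is a fresh draw of Act. As long as the agent stays inside its trees, it can thus be coupled with the policy of Theorem 1. By (T3), it leaves them with probability at most $He^{-2H^{1/3}}$. This proves the bound on the loss.

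Consider a tree built at time $t$. By (T1) and Theorem 1, its nodes at relative depth $j$ cost at most
$$\exp\big(C(H-t)+(h-C)j+o(H)\big)$$
calls in total. If $h\le C$, this is at most $e^{CH+o(H)}$. If $h>C$, we have $t=x_iH+O(1)$ and $j\le(x_{i+1}-x_i)H+1$, with $x_{i+1}=\varphi_{\alpha_m}(x_i)$. The cost is then at most $e^{\alpha_mH+o(H)}$. Summing over the $H$ levels proves (i).

(ii) It is enough to show that the success probability on the random plant is $o(1)$.

Suppose first that $\alpha<C$. The run in which all queries are answered by $0$ is independent of the labels. By (7), the probability that one of its queries or its final path has reward $1$ is at most $(e^{\alpha H}+1)\gamma_H=o(1)$. Otherwise it coincides with the real run, which then fails. This settles the cases $h\le C$ and $m=\infty$.

Now let $h>C$ and $m<\infty$. After increasing $\alpha$ if necessary, we may assume that $C<\alpha<\alpha_m$. Fix a small $\sigma>0$. For each time $t$, put
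$$j=\lceil(\varphi_\alpha(t/H)+\sigma)H\rceil,\qquad j'=j+\lceil\sigma H\rceil .$$
Then $\alpha H-C(H-j)-h(j-t)\le-(h-C)\sigma H$. Whenever $j'\le H$, the bound of Lemma 6 is therefore $o(1/H)$. By a union bound, outside an event of probability $o(1)$, a successful run re-plans strictly between $t$ and $j'$ for every such $t$.

Consider a run with this property. Let $0=T_0<T_1<\cdots$ be its planning times, and set $T_i=H$ after the last one. Then, for all $i$,
$$T_{i+1}/H\le\varphi_\alpha(T_i/H)+3\sigma .$$
This also holds when $j'>H$, since $T_{i+1}\le H$. There are at most $m$ re-plannings, so $T_{m+1}=H$ and
$$1\le\varphi_\alpha^{m+1}(0)+O_m(\sigma).$$
This is false for small $\sigma$. Hence the success probability is $o(1)$. ∎

Finally, we check that lowering the benchmark to the best action sequence does not lower the exponent $C$. The upper bound is the usual sample size rule of importance sampling [Chatterjee and Diaconis, 2018].

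**Proposition 1. Cost of open loop planning.** *On every plant, $e^{CH+o(H)}$ calls suffice to find an action sequence whose expected value is within $o(1)$ of that of the best sequence. For $\alpha<C$, every agent with at most $e^{\alpha H}$ calls falls short of the best sequence by $1-o(1)$ on some deterministic plant.*

*Proof.* Simulate $n=\lceil H^3e^{CH+c_qg}\rceil$ independent uniform sequences $y$ of executed actions. For a plan $a\in A^H$, weight each reward by $K^H\,\mathbb P(Z_{1:H}=y-a)$ if $y-a$ has at least $qH-g$ missteps, and by $0$ otherwise.

By (T2), a weighted reward and its variance are both at most $e^{CH+c_qg}$. By (T3), its mean is within $o(1)$ of the value of $a$. Bernstein's inequality bounds the probability that the average deviates from its mean by more than $H^{-1/2}$ by $2e^{-H^2/3}$. A union bound over the $K^H$ plans shows that the empirically best plan has the required value.

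For the lower bound, let the label $a^*(u)$ depend only on the length of $u$, with independent uniform labels for different lengths. The sequence of labels has value $1-o(1)$. The argument for $\alpha<C$ in Theorem 2(ii) applies unchanged. ∎

Theorem 1 and Proposition 1 form a planning counterpart of the fact that feedback does not increase the capacity of a memoryless channel [Shannon, 1956]. Feedback may increase the achievable reward, but it does not increase the exponent of the planning cost.

## 5 Numerical Illustration

We report no experiments. The figures below are evaluations of the formula in Theorem 2.

A single tree has exponent $\alpha_0=\max\{C,h\}$. It matches unrestricted re-planning exactly when $h\le\frac12\ln K$. The critical misstep probability is about $0.110$ for $K=2$, $0.16$ for $K=3$ and $0.19$ for $K=4$. At the critical value, the cost is $K^{H/2+o(H)}$.

The table gives $\alpha_m/\ln2$ for two actions. Exhaustive search corresponds to the value $1$.

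| $q$ | $m=0$ | $m=1$ | $m=2$ | $m=5$ | $m=\infty$ |
|---|---|---|---|---|---|
| 0.05 | 0.71 | 0.71 | 0.71 | 0.71 | 0.71 |
| 0.10 | 0.53 | 0.53 | 0.53 | 0.53 | 0.53 |
| 0.20 | 0.72 | 0.45 | 0.36 | 0.29 | 0.28 |
| 0.30 | 0.88 | 0.47 | 0.34 | 0.20 | 0.12 |
| 0.40 | 0.97 | 0.49 | 0.33 | 0.17 | 0.03 |

The threshold comes from two competing rates. At each level of the tree, the number of likely situations grows by a factor $e^h$, while the cost of solving one of them falls by a factor $e^C$. Below the threshold, preparing for all likely situations has the same exponent as choosing the first action. Above it, each additional re-planning gives an exponential saving, and $\alpha_m-C$ decays geometrically in $m$.

## 6 Conclusion

We determined the worst-case exponent of near-optimal planning under missteps for every fixed number of re-plannings. With unrestricted re-planning, the effective branching factor is $e^C$ rather than $K$, for policies as well as for open loop plans. On deterministic plants, one stored tree reaches this exponent precisely when the noise entropy does not exceed the capacity. Beyond that point, a fixed schedule is optimal, and no adaptive decision criterion improves its exponent.

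The results are asymptotic and worst-case. The $o(H)$ term is large, so CRTA is not a practical planner as it stands, and adaptive criteria may still help on particular problems. It remains open to treat general actuator channels, to find the trade-off for finite $m$ on stochastic plants, and to determine the lower-order terms.
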